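# Asymptotic exactness of the extended Kalman filter for a parabolic inverse problem, and the critical observation delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the absorption term $f$ in the equation $\partial_tu-\frac12\Delta u+fu=0$ on a bounded smooth domain $\mathcal O\subset\mathbb R^d$, with known smooth positive initial and boundary values. The data are $N$ values of $u$, with Gaussian noise, at uniformly distributed points of $\mathcal O\times(\tau_N,T)$. A fixed Whittle–Matérn type prior of regularity $\alpha$ is placed on $f$, where $\alpha>d/2$ if $d\le3$ and $\alpha>3d/2$ otherwise. The truth is any element of $H^\alpha(\mathcal O)$. We prove that if $\tau_N=o(N^{-1/4})$, then the extended Kalman filter, started at the prior and run once through the data in time order, reproduces the posterior of $f$: their total variation distance tends to zero, uniformly in time. No good initial guess, iteration or projection is needed. Both the filter and the posterior attain the minimax rate. The scale $N^{-1/4}$ is sharp. If $\sqrt N\tau_N^2$ has a positive finite limit, the distance at time $T$ converges to an explicit constant, which is positive unless the prior mean equals the truth.

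## 1 Introduction

A coefficient of an evolution equation must often be inferred from noisy measurements of one solution. The Bayesian approach [27] assigns a Gaussian prior to the coefficient and reports the posterior distribution. Since the solution depends nonlinearly on the coefficient, the posterior is not Gaussian and need not be log-concave.

The classical shortcut is the extended Kalman filter [10]. The coefficient is appended to the state, the equation is linearised at the current estimate, and a Gaussian distribution is updated as each measurement arrives. The filter sees each measurement once and never revises an earlier linearisation. As a parameter estimator it can be biased or divergent [18]. Classical positive results are finite dimensional and need a small initial error or strong observability [23, 26]. Comparisons of ensemble Kalman filters with the true posterior are available for nearly linear or nearly Gaussian models [4, 5], and sequential Gaussian approximation with mini-batches has been justified in parametric models [16].

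The posterior itself is better understood. Contraction rates for Gaussian priors rescaled with the sample size were obtained in [21, 8], and adaptive rates for truncated priors in elliptic problems in [29]. Langevin-type algorithms run in polynomial time after a warm start [22], which a separate estimator can supply [28, 9]. Cold starts can be exponentially slow in related regression models [1]. Konen and Nickl [15] prove a functional Bernstein–von Mises theorem in data assimilation, and point out that the validity of the Gaussian approximations used in computation is still unclear.

In this paper we consider the heat equation with absorption,

$$
\begin{cases}\partial_tu-\frac12\Delta u+fu=0&\text{on }Q=\mathcal O\times(0,T),\\ u=g&\text{on }\Sigma=\partial\mathcal O\times(0,T),\\ u(\cdot,0)=u_0&\text{on }\mathcal O.\end{cases}\tag{1}
$$

Kekkonen [13] proved posterior consistency for this model and found the minimax rate $N^{-\alpha/(2\alpha+4+d)}$. She attained it, for $\alpha>2+d/2$, with priors that are both rescaled and truncated, and asked whether a prior independent of $N$ could be used. Koers, Szabó and van der Vaart [14] obtain rates and coverage by moving the prior to $(\partial_t-\frac12\Delta)u$, which makes the problem linear. Magra, van der Meulen and van der Vaart [20] prove a Bernstein–von Mises theorem for an additional scalar diffusivity.

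We take a fixed, untruncated Gaussian prior on $f$ itself, as in Condition 2 below, and positive $g,u_0$. We show that if measurements begin at a time $\tau_N=o(N^{-1/4})$, the unmodified filter computes the posterior of $f$ up to a vanishing total variation error. This holds at all times simultaneously, for any fixed $T$, however far the true $f_0\in H^\alpha$ is from the prior mean. Nothing is assumed about the stationary points of the least squares functional. It follows that the filter and the posterior converge at the minimax rate. We then determine the limit of the error when $\tau_N$ is of order $N^{-1/4}$. The posterior is still asymptotically Gaussian at this scale, but the filter has the wrong centre.

The mechanism is the order of the data. Up to a small time $t$, linearising at a wrong coefficient changes the solution by $O(t^2)$, whereas the coefficient itself has an effect of order $t$. The data therefore begin to correct the estimate at $t\simeq N^{-1/3}$, while the linearisation error is still far below the statistical resolution $N^{-1/2}$. We show that learning stays ahead of this error at all later times. If nothing is measured before $\tau_N$, an error of size $\tau_N^2$ enters the state and is never removed. The same mechanism controls the true posterior: each distant coefficient is excluded on a time window so short that the model is still nearly linear there. Lengthening the window gradually is an idea from variational data assimilation [25], where a new minimisation is carried out for each window.

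Section 2 describes the model and the filter. Section 3 states the results, and Section 4 contains the proofs.

## 2 The statistical inverse problem and the filter

### 2.1 Function spaces and solution operators

Let $\mathcal O\subset\mathbb R^d$ be a bounded domain with smooth boundary. We write $H^\nu=H^\nu(\mathcal O)$ and $W^{2,p}$ for the Sobolev spaces, and $\|\cdot\|_p$ for the $L^p$ norm in space. Let $A=-\frac12\Delta$ with domain $H^2\cap H^1_0$.

Throughout, $g$ and $u_0$ are the traces of a strictly positive function $\psi\in C^\infty(\overline Q)$. For every $f\in C(\overline{\mathcal O})$, of either sign, (1) has a unique mild solution $u_f\in C(\overline Q)$.

For bounded functions $q,\phi$ on $Q$, let $V_q\phi$ solve $(\partial_t+A+q)z=\phi$ with $z(0)=0$. Let $\Gamma_t$ be the heat kernel of $\frac12\Delta$ on $\mathbb R^d$, and extend $\phi$ by zero. The Feynman–Kac formula gives

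$$
|V_q\phi(t)|\le e^{\int_0^t\|q(t')\|_\infty dt'}\int_0^t\Gamma_{t-t'}*|\phi(t')|\,dt'.\tag{2}
$$

The derivative of $f\mapsto u_f$ is $h\mapsto-V_f(hu_f)$. At the true coefficient $f_0$ we write

$$u=u_{f_0},\qquad A_0=A+f_0,\qquad Lh=-V_{f_0}(hu).$$

The standard normal distribution function is $\Phi$, and $\|\cdot\|_{TV}$ is the largest difference of probabilities over Borel sets.

### 2.2 The measurement model and the posterior

Let $\tau=\tau_N\in[0,T)$ and put

$$\lambda_N=\sqrt N\,\tau_N^2 .$$

We draw $N$ independent uniform points $Z_i=(X_i,T_i)$ from $\mathcal O\times(\tau,T)$ and relabel them so that $T_1<\dots<T_N$. The measurements are

$$Y_i=u_f(Z_i)+\sigma W_i,\qquad i=1,\dots,N,$$

where $\sigma>0$ is known and the $W_i$ are standard normal, independent of each other and of the design. The law of the data is $\mathbb P_f$. The design of [13] is the case $\tau=0$.

For a Gaussian prior $\Pi$ on $C(\overline{\mathcal O})$ with mean $\mu$, the posterior at time $t$ is

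$$d\Pi_t(f)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{T_i\le t}(Y_i-u_f(Z_i))^2\Big)\,d\Pi(f).$$

### 2.3 The extended Kalman filter

**Definition 1.** The filter consists of estimates $\hat u_t,\hat f_t$, a covariance operator $C_t$, and a linear map $\hat L_t$ on $C(\overline{\mathcal O})$. At time $0$ these are $u_0$, $\mu$, the prior covariance, and $0$.

1. *Forecast.* Between measurements, $\hat f$ and $C$ are constant and
$$(\partial_t-\tfrac12\Delta+\hat f)\hat u=0,\qquad(\partial_t-\tfrac12\Delta+\hat f)\hat Lh=-h\hat u,$$
with $\hat u=g$ and $\hat Lh=0$ on $\Sigma$.

2. *Update.* At $T_i$, using the values just before $T_i$, define the functional $l_i(h)=\hat Lh(X_i)$ and set
$$c_i=Cl_i,\qquad v_i=\sigma^2+l_i(c_i),\qquad\delta_i=v_i^{-1}(Y_i-\hat u(X_i))\,c_i .$$
Replace $(\hat u,\hat f,C)$ by $(\hat u+\hat L\delta_i,\ \hat f+\delta_i,\ C-v_i^{-1}c_i\otimes c_i)$, and leave $\hat L$ unchanged.

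The output at time $t$ is $\hat\Pi_t=\mathcal N(\hat f_t,C_t)$.

This is the usual continuous–discrete filter for the pair $(u,f)$. Since $u_0$ is known and the equation has no noise, the joint covariance is the image of $C_t$ under $h\mapsto(\hat L_th,h)$, and we have written it in that form.

## 3 Exactness results

**Condition 2.** Let $\alpha>d/2$ if $d\le3$, and $\alpha>3d/2$ if $d\ge4$. The Gaussian prior $\Pi$ does not depend on $N$. Its mean $\mu$ lies in $H^\alpha$, and its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is $H^{\alpha+d/2}(\mathcal O)$, with an equivalent norm.

An example is a constant plus a Whittle–Matérn process of regularity $\alpha$, restricted to $\overline{\mathcal O}$ [7, Chapter 11]. Below, $c>0$ is a small constant depending only on $\alpha$ and $d$. The constant $C$ may also depend on $\mathcal O,T,\psi,\sigma,\Pi$ and $B$.

### 3.1 Early measurements

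**Theorem 3.** *Assume Condition 2 and let $\|f_0\|_{H^\alpha}\le B$. With $\mathbb P_{f_0}$-probability at least $1-C/N$,*

$$\sup_{0\le t\le T}\|\hat\Pi_t-\Pi_t\|_{TV}\le C(\lambda_N+N^{-c}).$$

*In particular the distance tends to zero if $\tau_N=o(N^{-1/4})$.*

**Theorem 4.** *Assume in addition that $\lambda_N\le N^c$. With $\mathbb P_{f_0}$-probability at least $1-C/N$,*

$$\|\hat f_T-f_0\|_2\le CN^{-\frac{\alpha}{2\alpha+4+d}},\qquad\|\hat u_T-u_{f_0}(T)\|_2\le CN^{-\frac{\alpha+2}{2\alpha+4+d}},$$

$$\Pi_T\Big(f:\ \|f-f_0\|_2\le CN^{-\frac{\alpha}{2\alpha+4+d}},\ \|f-f_0\|_\infty\le CN^{-c}\Big)\ge1-CN^{-c}.$$

The $L^2$ rate for $f$ matches the minimax lower bound in [13]. The wavelet proof of that bound uses the equation only through $\|u_f-u_{f_0}\|_{L^2(Q)}\lesssim\|f-f_0\|_{(H^2)^*}$ for bounded $f$. This follows from Lemma 11 and (14) below, so the bound applies to $H^\alpha$ balls in our range too.

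No link function is used. If $\min f_0>0$, Theorem 4 shows that conditioning the prior on $\{f>0\}$ changes $\Pi_T$ by $o(1)$ in total variation.

For smoother truths, the filter's error bars are also confidence intervals.

**Corollary 5.** *Assume Condition 2, $\lambda_N\to0$ and $f_0-\mu\in\mathcal H$. Let $\Psi\ne0$ be a continuous linear functional on $C(\overline{\mathcal O})$, such as a point evaluation, and let $\hat v$ be its variance under $\hat\Pi_T$. Then for $z>0$,*

$$\liminf_{N\to\infty}\mathbb P_{f_0}\big(|\Psi(\hat f_T)-\Psi(f_0)|\le z\sqrt{\hat v}\big)\ge2\Phi(z)-1 .$$

### 3.2 The critical delay

Define

$$y(t)=e^{-tA_0}\big((f_0-\mu)^2u_0\big),\qquad\kappa=\frac1{2\sigma|Q|^{1/2}}\sup_{0\ne h\in\mathcal H}\frac{\langle y,Lh\rangle_{L^2(Q)}}{\|Lh\|_{L^2(Q)}} .$$

**Theorem 6.** *Assume Condition 2, and let $f_0\in H^\alpha$ with $f_0\ne\mu$. Then $\kappa>0$. If $\lambda_N\le N^c$ and $\lambda_N\to\lambda\in[0,\infty]$, then*

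$$\|\hat\Pi_T-\Pi_T\|_{TV}\to2\Phi(\lambda\kappa/2)-1\quad\text{in }\mathbb P_{f_0}\text{-probability}.$$

In this range of delays the filter is therefore exact if and only if $N\tau_N^4\to0$. It is asymptotically singular to the posterior if $N\tau_N^4\to\infty$. We do not treat longer delays, or the numerical discretisation of the filter.

## 4 Proofs

### 4.1 Proofs of the main results

Dividing $\psi$ by $\sigma$, we take $\sigma=1$. We may assume that $N$ is large, and that $\lambda_N\le N^c$, since Theorem 3 is trivial otherwise. Constants in $\lesssim$ and $\simeq$ have the same dependence as $C$. Put

$$\varphi=f_0-\mu,\qquad s=\alpha+d/2,\qquad K=N^{1/(2s+4)} .$$

At time $t$ we identify a function $z$ on $Q$ with the vector $(z(Z_i))_{T_i\le t}$, whose Euclidean norm is $|z|_t$. Let $S_th$ be the vector of $Lh$. With adjoints taken in $\mathcal H$, set

$$P_t=I+S_t^*S_t,\qquad\|h\|_{P_t}^2=\|h\|_{\mathcal H}^2+|Lh|_t^2 .$$

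By duality,

$$\|P_t^{-1}S_t^*z\|_{P_t}\le|z|_t,\qquad\|P_t^{-1}h\|_{P_t}\le\|h\|_{\mathcal H}.\tag{3}$$

Unless stated otherwise, operator and Hilbert–Schmidt norms at time $t$ refer to $(\mathcal H,\|\cdot\|_{P_t})$. We write $\mathcal N(m,P_t^{-1})$ for the Gaussian measure with mean $m$ and this RKHS.

We compare both $\Pi_t$ and $\hat\Pi_t$ with the posterior of the model linearised at the truth,

$$d\Pi^0_t(f)\propto e^{-\frac12|Y-u-L(f-f_0)|_t^2}\,d\Pi(f).$$

By conjugacy, $\Pi_t^0=\mathcal N(m_t,P_t^{-1})$ with $P_t(m_t-\mu)=S_t^*(W+S_t\varphi)$.

The following propositions are proved in Section 4.2. The first three hold on an event of probability at least $1-C/N$.

**Proposition 7.** *The last assertion of Theorem 4 holds for $\Pi_T^0$. Moreover, $\|h\|_2\lesssim K^{-s}\|h\|_{P_T}$ for all $h\in\mathcal H$.*

**Proposition 8.** *Let $r^0=V_{\hat f}\big((\hat f-f_0)(\hat u-u)1_{[0,\tau]}\big)$. For all $t$ we have $\hat\Pi_t=\mathcal N(\hat f_t,\hat P_t^{-1})$, where*

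$$\|P_t^{-1}\hat P_t-I\|_{HS}+\|\hat f_t-m_t+P_t^{-1}S_t^*r^0\|_{P_t}\le N^{-c}.$$

*Also $\int_0^T\|\hat f_t-f_0\|_\infty dt\le N^{-c}$, $\|r^0\|_\infty\lesssim\tau^2$, and the first two bounds of Theorem 4 hold.*

**Proposition 9.** $\sup_t\|\Pi_t-\Pi_t^0\|_{TV}\le N^{-c}$.

**Proposition 10.** *For fixed $f_0$, we have $\|P_T^{-1}S_T^*r^0\|_{P_T}=\lambda_N(\kappa+o_{\mathbb P}(1))$.*

*Proof of Theorems 3, 4 and 6.* The Kullback–Leibler divergence between $\mathcal N(\hat f_t,\hat P_t^{-1})$ and $\mathcal N(\hat f_t,P_t^{-1})$ is $O(\|P_t^{-1}\hat P_t-I\|_{HS}^2)$. Shifting a Gaussian measure by a vector of RKHS norm $x$ moves it by $2\Phi(x/2)-1$ in total variation. Hence Pinsker's inequality and Propositions 8 and 9 give, uniformly in $t$,

$$\|\hat\Pi_t-\Pi_t\|_{TV}=2\Phi\big(\tfrac12\|P_t^{-1}S_t^*r^0\|_{P_t}\big)-1+O(N^{-c}).$$

Theorem 3 follows from (3), because $|r^0|_t\lesssim\sqrt N\tau^2$. Theorem 4 follows from Propositions 7–9, and the limit in Theorem 6 from Proposition 10. Finally, if $f_0\neq\mu$, then $y$ is nonnegative and nonzero, while $L(-1)=V_{f_0}u>0$ in $Q$. So $\kappa>0$. ∎

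*Proof of Corollary 5.* We drop the index $T$. Let $v=\sup\{\Psi(h)^2:\|h\|_P\le1\}$. Proposition 8 gives $\hat v/v\to1$ and $\Psi(\hat f-m)=o_{\mathbb P}(\sqrt v)$.

Now $m-f_0=P^{-1}S^*W-P^{-1}\varphi$. Given the design, $\Psi(P^{-1}S^*W)$ is centred normal with variance at most $v$, by (3). Also

$$|\Psi(P^{-1}\varphi)|\le\sqrt v\sup_{\|h\|_P\le1}\langle\varphi,h\rangle_{\mathcal H}.$$

The supremum tends to zero by Proposition 7, since a sequence that is bounded in $\mathcal H$ and null in $L^2$ is weakly null in $\mathcal H$. ∎

### 4.2 Proofs of the Propositions

We begin with the linearised equation. Put $\|h\|_{-,t}=\|(t^{-1}+A)^{-1}h\|_2$.

**Lemma 11.** *There is a constant $t_1>0$ such that $\|Lh(t)\|_2\lesssim\|h\|_{-,t}$ for $t\le T$, and $\|Lh(t)\|_2\gtrsim\|h\|_{-,t}$ for $t\le t_1$. Consequently, for $\tau<t\le T$,*

$$\int_\tau^t\|Lh(t')\|_2^2\,dt'\simeq(t-\tau)\|h\|_{-,t}^2 .\tag{4}$$

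*Proof.* Fix $p>\max(d,2)$. We have $u(t)-\psi(t)=\int_0^te^{-lA_0}F(t-l)\,dl$, where $F=-(\partial_t-\frac12\Delta+f_0)\psi\in C^\infty([0,T];L^\infty)$. Differentiate this twice. Since the semigroup is bounded on $L^\infty$ and analytic on $L^p$ [19], we get $\|\partial_tu\|_\infty\lesssim1$ and $\|\partial_t^2u(t)\|_p\lesssim1/t$. The equation and elliptic regularity then give

$$\|u(t)\|_{W^{2,p}}+t\|\partial_tu(t)\|_{W^{2,p}}\lesssim1 .$$

As $u\ge e^{-T\|f_0\|_\infty}\min\psi$, the function $1/u(t)$ is bounded in $W^{2,p}$ as well.

For $\phi\in W^{2,p}$ and $z$ in the domain of $A$, the Sobolev embeddings give

$$\|A(\phi z)-\phi Az\|_2\lesssim\|\phi\|_{W^{2,p}}\|z\|_{H^1}\lesssim t^{1/2}\|\phi\|_{W^{2,p}}\|(t^{-1}+A)z\|_2 .$$

By duality,

$$\|\phi h\|_{-,t}\lesssim(\|\phi\|_\infty+t^{1/2}\|\phi\|_{W^{2,p}})\|h\|_{-,t}.$$

In particular $\|hu(t)\|_{-,t}\simeq\|h\|_{-,t}$.

Replacing $A$ by $A_0+\|f_0\|_\infty$ changes $\|\cdot\|_{-,t}$ by a bounded factor. So the spectral theorem gives

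$$\Big\|\int_0^te^{-lA_0}h\,dl\Big\|_2\simeq\|h\|_{-,t},\qquad\|e^{-lA_0}h\|_2\lesssim l^{-1}\|h\|_{-,t}\quad(l\le t).$$

Now write

$$-Lh(t)=\int_0^te^{-lA_0}(hu(t))\,dl+\int_0^te^{-(t-t')A_0}\big(h(u(t')-u(t))\big)dt'.$$

The first term has norm $\simeq\|h\|_{-,t}$. The second has norm at most a constant times

$$\|h\|_{-,t}\int_0^t\frac{(t-t')+t^{1/2}\log(t/t')}{t-t'}\,dt'\lesssim t^{1/2}\|h\|_{-,t}.$$

This proves both pointwise bounds. For the lower bound in (4), integrate over the second half of $[\tau,\min(t,t_1)]$. ∎

**Time-dependent scales.** We take $c\le1/10$, so that $\tau\le N^{-1/5}$. Let $t_*>\tau$ solve $N(t_*-\tau)t_*^2=1$. Then

$$N^{-1/3}\le t_*\le\tau+N^{-1/3},\qquad t_*-\tau\gtrsim N^{-3/5}.$$

For $t\ge t_*$ define

$$\ell_t=t-\tau,\qquad k_t=\min\big\{(N\ell_tt^2)^{\frac1{2s}},(N\ell_t)^{\frac1{2s+4}}\big\},\qquad\theta_t=\min(t,k_t^{-2}),\qquad\varepsilon_t=k_t^{\frac d2-\alpha},$$

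$$\beta_t=\min(\ell_t^{1/4},\ell_t^{1/2}k_t^{d/2})\ \text{ if }d\le3,\qquad\beta_t=\ell_t^{1/2}k_t^d\ \text{ if }d\ge4 .$$

Here $k_t$ is the frequency resolved by time $t$. It increases from $1$ to $k_T\simeq K$, and

$$\sqrt{N\ell_t}\,\theta_t=k_t^s.\tag{5}$$

We use the norms

$$[h]_t=k_t^{d/2}\|h\|_2+\|h\|_\infty,\qquad\|h\|_t=[h]_t+k_t^{d/2}\theta_t^{-1}\|h\|_{-,t},\qquad\|h\|_{*,t}=\|h\|_{\mathcal H}+k_t^s\theta_t^{-1}\|h\|_{-,t}.$$

For $t<t_*$, these five scales and three norms are those of $t_*$. We omit the index $t$ on scales and operators when it is clear.

The *dyadic times* are $T$ and the times $t\in[t_*,T]$ with $\ell_t=2^j\ell_{t_*}$, $j\ge0$. They cut $(\tau,T]$ into $O(\log N)$ blocks. On each block, all scales and norms vary by bounded factors.

**Lemma 12.** *There is $\gamma=\gamma(\alpha,d)>0$ such that, for all $t\le T$,*

$$\theta+\beta\varepsilon+(\beta k^{-s}+tk^{-\alpha})K^{d/2}\lesssim N^{-\gamma},\qquad\int_0^T\varepsilon_t\,dt\lesssim N^{-\gamma}\log N .$$

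*If $d\le3$, then also $N^{-2/(d+2)}k^d\lesssim\beta$.*

*Proof.* We may take $t\ge t_*$. By (5) and $\theta\le k^{-2}$, we have $\theta^{s+2}\le1/(N\ell)\lesssim N^{-2/5}$. Since $t\ge\ell$,

$$k\ge\min\{(N\ell^3)^{1/(2s)},(N\ell)^{1/(2s+4)}\}.$$

So either $\ell\le N^{-1/4}$ or $k$ exceeds a positive power of $N$. This bounds $\beta\varepsilon$, which by Condition 2 is at most a positive power of $\ell$ times a negative power of $k$.

Condition 2 gives $s>d$, and $s>2d$ if $d\ge4$. Treating $\ell\le N^{-1/3}$ and $\ell>N^{-1/3}$ separately, we find

$$\beta k^{-s}+\ell k^{-\alpha}\lesssim\ell^{1/2}k^{-s/2}\lesssim N^{-1/6}+K^{-s/2}.$$

Together with $K^{d/2}\le N^{3/20}$ and $t\le\ell+N^{-1/5}$, this proves the first claim. In particular $t\varepsilon_t\lesssim N^{-\gamma}$, which gives the bound on the integral.

If $d\le3$, then $N^{-2/(d+2)}\le N^{-2/5}$ and $k^d\le(N\ell)^{3/10}$. Hence $N^{-2/5}k^d\lesssim\ell^{1/4}$ and $N^{-2/5}k^{d/2}\le N^{-1/4}\ell^{3/20}\lesssim\ell^{1/2}$. ∎

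Fix $\Lambda=N^{\gamma/10}$. We write $x\preceq x'$ if $x\lesssim(\log N+\lambda_N)^jx'$ for an absolute constant $j$. This symbol is used finitely many times, so we can choose $c\le\gamma/2$ small enough that every factor it hides is $o(\Lambda)$. Note that $\sqrt N\tau t_*\preceq1$ and $\ell^{1/2}\lesssim\beta$.

Fix an integer $\nu_0\ge\max(s,2)$. The singular values of the embedding $H^{\nu_0}\subset L^2$ are of order $j^{-\nu_0/d}$ [6]. By interpolation, there is an orthonormal basis $(e_j)$ of $L^2$ with

$$\|h\|_{H^\nu}^2\simeq\sum_jj^{2\nu/d}\langle h,e_j\rangle^2,\qquad0\le\nu\le\nu_0 .$$

Let $\pi_t$ be the projection onto the span of the $e_j$ with $j\le k_{t^+}^d$, where $t^+$ is the first dyadic time $\ge t$.

**Lemma 13.** *For $t'\le t$ and fixed $\nu\in(d/2,s]$,*

$$\|h\|_{t'}\lesssim\|h\|_t,\qquad[Lh(t')]_t\lesssim\theta_t\|h\|_t,\qquad\|h\|_t\lesssim k_t^{-\alpha}\|h\|_{*,t},\tag{6}$$

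$$\|(1-\pi_t)h\|_t\lesssim k_t^{d/2-\nu}\|h\|_{H^\nu},\qquad\|(1-\pi_t)h\|_{*,t}\lesssim\|h\|_{\mathcal H}.\tag{7}$$

*Proof.* For the first bound we may take $t'\ge t_*$. Either $\theta_{t'}=t'$, and then $\theta_{t'}^{-1}\|h\|_{-,t'}\le\|h\|_2$, or $\theta_{t'}=k_{t'}^{-2}\ge\theta_t$. The bound follows in both cases.

The $L^2$ part of the second bound is Lemma 11. If $t'\le\theta$, the uniform part follows from (2). Otherwise $\theta=k^{-2}$, and Duhamel's formula gives

$$\|Lh(t')\|_\infty\lesssim\theta^{-d/4}\|Lh(t'-\theta)\|_2+\theta\|h\|_\infty\lesssim\theta\|h\|_t .$$

For the third bound take $t\ge t_*$ and write $h=k^2(k^2+A)^{-1}h+A(k^2+A)^{-1}h$. The first term has $L^2$ norm at most $\theta^{-1}\|h\|_{-,t}$. The domain of $A^{1/8}$ is $H^{1/4}$ [17], so by interpolation the second has norm at most

$$Ck^{-1/4}\|h\|_{H^{1/4}}\le\tfrac12\|h\|_2+C'k^{-s}\|h\|_{H^s}.$$

Thus $\|h\|_2\lesssim k^{-s}\|h\|_{*,t}$. Now apply, with $\nu=s$, the Gagliardo–Nirenberg inequality

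$$\|h\|_\infty\lesssim k^{d/2}(\|h\|_2+k^{-\nu}\|h\|_{H^\nu}).$$

Finally, suppose $\pi h=0$. Then $\|h\|_2\lesssim k^{-\nu}\|h\|_{H^\nu}$, and by duality $\|A^{-1}h\|_2\lesssim k^{-2}\|h\|_2$. Hence $\|h\|_{-,t}\lesssim\theta\|h\|_2$, and (7) follows. ∎

Put $\rho=N^{-1/(d+2)}$, and divide $\mathbb R^d\times\mathbb R$ into cells with spatial side $\rho$ and duration $\rho^2$.

**Lemma 14.** *With probability at least $1-C/N$, the design has the following properties. Every cell contains at most $C\log N$ points. For all $t$ and all $h\in\mathcal H$,*

$$\#\{i:T_i\le t\}\lesssim N\ell_t,\qquad\|h\|_{P_t}\simeq\|h\|_{*,t},\qquad|L(1-\pi_t)\varphi|_t\lesssim k_t^{d/2}.\tag{8}$$

*Moreover, $\|h\|_{P_T}^2=(1+o(1))\,\mathbb E\|h\|_{P_T}^2$ uniformly in $h$.*

*Proof.* By monotonicity it suffices to treat dyadic times. For $t<t_*$ the lower bound on $\|h\|_{P_t}$ is trivial, because $\|h\|_{*,t}\simeq\|h\|_{\mathcal H}$. The counts follow from Chernoff's bound.

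By (4) and (5), the Hilbert norm $(\mathbb E\|h\|_{P_t}^2)^{1/2}$ is equivalent to $\|h\|_{*,t}$. Use this norm on $\mathcal H$, and the design points before relabelling. By (6), the independent rank one forms $h\mapsto1_{T_i\le t}Lh(Z_i)^2$ have Hilbert–Schmidt norm $\lesssim\theta^2k^{-2\alpha}$. The sum of their second moments is $\lesssim N\ell\theta^4k^{-4\alpha}=\theta^2\varepsilon^2$.

Bernstein's inequality in Hilbert space [24] states that independent centred variables bounded by $b$, with total second moment at most $v$, have a sum of norm larger than $x$ with probability at most $2e^{-x^2/(2v+2bx)}$. So our centred sum has norm at most $\theta^{1/2}=o(1)$, except with probability $2e^{-1/(C\theta)}$. This proves both statements about $P_t$.

For $h=(1-\pi)\varphi$, (7) gives $\|h\|_t\lesssim\varepsilon$. The summands of $|Lh|_t^2$ are then $\lesssim\theta^2$, and their total mean is $\lesssim N\ell\theta^2k^{-d}\varepsilon^2=k^d$. Bernstein's inequality finishes the proof. ∎

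From now on, except in the proof of Proposition 10, we condition on such a design.

*Proof of Proposition 7.* The second assertion follows from (6) and (8). The same bounds give $|Lh(Z_i)|\lesssim\theta k^{-\alpha}\|h\|_{P_t}$ for $T_i\le t$, and so

$$\|S_t\|_{HS}^2\lesssim N\ell\theta^2k^{-2\alpha}=k^d.\tag{9}$$

Let $\xi\sim\mathcal N(0,P_t^{-1})$. By (7) and (8), $\pi$ is bounded for $\|\cdot\|_{P_t}$. Its rank is $\lesssim k^d$, so $\mathbb E\|\pi\xi\|_{P_t}^2\lesssim k^d$. Also $\mathbb E\langle\xi,e_j\rangle^2\lesssim j^{-2s/d}$, so $\mathbb E\|(1-\pi)\xi\|_{H^\nu}^2\lesssim k^{2\nu-2\alpha}$ for $d/2<\nu<\alpha$. By (6) and (7),

$$\mathbb E\|\xi\|_t^2\lesssim\varepsilon_t^2.\tag{10}$$

The error $b_t=m_t-f_0$ satisfies

$$b_t+(1-\pi)\varphi=P^{-1}\big(S^*W+S^*S(1-\pi)\varphi-\pi\varphi\big).$$

We have $\|\pi\varphi\|_{\mathcal H}\lesssim k^{d/2}$. The variable $\|P^{-1}S^*W\|_P$ is a $1$-Lipschitz function of $W$ with second moment $\|S\|_{HS}^2$, and it takes at most $N+1$ values as $t$ varies. Apply Gaussian concentration, (3), (8) and (9). With probability at least $1-1/N$, for all $t$,

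$$k_t^\alpha\|b_t\|_t+|Lb_t|_t\lesssim k_t^{d/2}+\sqrt{\log N}.\tag{11}$$

In particular $\|b_T\|_T\lesssim\varepsilon_T$. By (10) and Gaussian concentration, $\Pi_T^0(\|f-f_0\|_T>C\varepsilon_T)\le e^{-K^d}$. This proves the first assertion. ∎

The next estimate controls all the nonlinear errors. Define

$$\mathcal M_t(z)=|z|_t+\sup_{t'\le t}k_{t'}^\alpha\theta_{t'}^{-1}[z(t')]_{t'}.$$

By (5), the weight $k^\alpha\theta^{-1}$ equals $\sqrt{N\ell}\,k^{-d/2}$. Hence $\mathcal M_t(z)\lesssim\sqrt{N\ell_t}\sup_{t'\le t}\|z(t')\|_\infty$.

**Lemma 15.** *Let $t\ge\tau$ and $\int_0^t\|q\|_\infty\lesssim1$. For all bounded $\phi,a,w$,*

$$\mathcal M_t\big(V_q(\phi1_{[0,\tau]})\big)\lesssim\sqrt{N\ell_t}\,\tau\sup_{t'<\tau}\|\phi(t')\|_\infty,\tag{12}$$

$$\mathcal M_t\big(V_q(aw1_{(\tau,T]})\big)\preceq\sup_{\tau<t'<t}\frac{\beta_{t'}}{\varepsilon_{t'}\theta_{t'}}[a(t')]_{t'}[w(t')]_{t'}.\tag{13}$$

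*Proof.* The bound (12) is immediate from (2). For (13) it suffices to treat one block $I$, intersected with $[0,t)$. Let $\ell,k,\beta$ be the scales of this block. Put $\phi=|aw|1_I$ and $M=\sup_{t'\in I}[a(t')]_{t'}[w(t')]_{t'}$. At each time,

$$\|\phi\|_1\lesssim Mk^{-d},\qquad\|\phi\|_2\lesssim Mk^{-d/2},\qquad\|\phi\|_\infty\le M .$$

Let $z(t')=\int_0^{t'}\Gamma_l*\phi(t'-l)\,dl$. By (2) and (5), we must show that

$$\mathcal M_T(z)\preceq\sqrt{N\ell}\,\beta k^{-d}M .$$

For $d\ge4$ this follows from $\|z\|_\infty\le\ell M$.

Let $d\le3$. Convolution with $\Gamma_l$ is a contraction on $L^2$ and on $L^\infty$. It has norm $\lesssim l^{-3/4}$ from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$. Whenever $z(t')\neq0$, we have $\ell_{t'}\gtrsim\ell$, $k_{t'}\gtrsim k$, and

$$\int_{I\cap[0,t']}(t'-t'')^{-3/4}dt''\lesssim\ell\,\ell_{t'}^{-3/4}.$$

Therefore

$$\|z(t')\|_2+k_{t'}^{-d/2}\|z(t')\|_\infty\lesssim Mk^{-d}\ell\min(\ell_{t'}^{-3/4},k^{d/2}).$$

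Multiplying by $\sqrt{N\ell_{t'}}$ gives the required bound for the supremum in $\mathcal M_T(z)$. Squaring and integrating gives

$$\|z\|_{L^2(\mathbb R^d\times(0,T+1))}\lesssim\ell^{1/2}\beta k^{-d}M .$$

The same holds for the function $\tilde z$ defined with $\Gamma_{2l}$ in place of $\Gamma_l$.

To bound $|z|_T$, split the integral defining $z$ at $l=\rho^2$. The part with $l\le\rho^2$ is at most $M\min(\ell,\rho^2)$ and is nonzero at $\preceq N(\ell+\rho^2)$ design points. It contributes $\preceq\sqrt{N\ell}\,\rho^2M$, and $\rho^2\lesssim\beta k^{-d}$ by Lemma 12.

For the other part, note that $\Gamma_l(x)\lesssim\Gamma_{2l'}(x')$ if $\rho^2\le l\le l'\le l+2\rho^2$ and $|x-x'|\le\sqrt d\rho$. So its value at $Z_i$ is at most a constant times the infimum of $\tilde z$ over the cell that follows the cell of $Z_i$ in time. Each cell has volume $1/N$ and contains at most $C\log N$ points. This part thus contributes $\preceq\sqrt N\|\tilde z\|_{L^2}$. ∎

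Subtracting the equations for $u_f$, $u$ and $Lh$, where $f=f_0+h$, gives

$$R_h:=u_f-u-Lh=-V_f(h\,Lh).\tag{14}$$

**Lemma 16.** *Let $t\ge\tau$.*

*(i) If $t\|h\|_\infty\le1$, then $\mathcal M_t(R_h)\preceq\beta_t\varepsilon_t^{-1}\|h\|_t^2$.*

*(ii) Let $1\le M\le\Lambda^3$, and suppose that $[a(t')]_{t'}\le M\varepsilon_{t'}$ and $[w(t')]_{t'}\le M\theta_{t'}\varepsilon_{t'}$ for all $t'<t$. Put*

$$E\eta=-V_{f_0+a}(\eta w+aL\eta),\qquad D\eta=(E\eta(Z_i))_{T_i\le t}.$$

*Then $\int_0^t\|a\|_\infty\preceq MN^{-\gamma}$, and*

$$\mathcal M_t(E\eta)\preceq M\beta_t\|\eta\|_t,\qquad k_t^{d/2}\|D\|_{op}+\|D\|_{HS}\preceq MN^{-\gamma}.$$

*Proof.* The bound on $\int\|a\|_\infty$ follows from Lemma 12, so Lemma 15 applies in both parts.

On $[0,\tau]$, the two source terms are bounded by $Ct_*\|h\|_\infty^2$ and $CMt_*\|\eta\|_\infty$. Use (12) and $\sqrt{N\ell_t}\,\tau t_*\preceq\beta_t$. On $(\tau,t]$, use (13), (6), and the fact that $\beta$ and $1/\varepsilon$ are nondecreasing. This proves the two bounds on $\mathcal M_t$.

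Next, (6) and (8) give $\|D\|_{op}\preceq M\beta k^{-\alpha}$. By (10), $\|D\|_{HS}=(\mathbb E|D\xi|^2)^{1/2}\preceq M\beta\varepsilon$. Now apply Lemma 12. ∎

*Proof of Proposition 8.*

**Step 1: the filter is the posterior of a linear model.** Put $v_f(t)=\hat u_t+\hat L_t(f-\hat f_t)$. An update leaves $v_f$ unchanged. So $v_f$ is continuous in time, and $v_f(Z_i)$ depends only on earlier measurements. The update in Definition 1 is the conjugate Gaussian update for the affine observation $Y_i=v_f(Z_i)+W_i$. By induction,

$$d\hat\Pi_t(f)\propto e^{-\frac12|Y-v_f|_t^2}\,d\Pi(f).\tag{15}$$

Write $a_t=\hat f_t-f_0$, $w=\hat u-u$, $r=v_{f_0}-u$ and $E=\hat L-L$. The forecast equations give

$$r=V_{\hat f}(aw),\qquad E\eta=-V_{\hat f}(\eta w+aL\eta),\qquad w(t)=r(t)+(La_t)(t)+(Ea_t)(t).\tag{16}$$

Let $D_t$ be the sampled version of $E$, as in Lemma 16, and put $\hat S=S+D$. By (15), $\hat\Pi_t$ has precision $\hat P=I+\hat S^*\hat S$. The two means solve

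$$\hat f-\mu=\hat S^*(W-r-\hat Sa),\qquad m-\mu=S^*(W-Sb).$$

Subtracting,

$$\hat P(\hat f-m)=D^*(W-Sb)-\hat S^*(r+Db).\tag{17}$$

**Step 2: bounds up to a stopping time.** Let $\zeta$ be the infimum of the times $t\le T$ at which

$$\|a_t\|_t>\Lambda\varepsilon_t\quad\text{or}\quad[w(t)]_t>\Lambda\theta_t\varepsilon_t,$$

with $\zeta=\infty$ if there are none. On $[0,\tau]$ we have $a=-\varphi$ and $\|w(t)\|_\infty\lesssim t$, so $\zeta>\tau$.

Put $\omega=\Lambda^3N^{-\gamma}$. For $\tau\le t\le\min(\zeta,T)$, Lemmas 12, 15 and 16(ii) give

$$\mathcal M_t(r^0)\lesssim\lambda_N,\qquad\mathcal M_t(r-r^0)\le\omega,\qquad k_t^{d/2}\|D_t\|_{op}+\|D_t\|_{HS}\le\omega.\tag{18}$$

These bounds hold for every realisation of the noise. On the event (11) we also have $|D_tb_t|\preceq\Lambda\beta_t\varepsilon_t$, so $|D_tb_t|\le\omega$.

The functional $\eta\mapsto1_{T_i\le\zeta}E\eta(Z_i)$ depends only on $W_1,\dots,W_{i-1}$. Fix $n$ and measure functionals in the dual norm of $\|\cdot\|_{P_{T_n}}$. Since $P_t$ increases, (18) at time $\min(T_n,\zeta)$ shows that the squared norms of the first $n$ functionals sum to at most $\omega^2$. Their sum with weights $W_i$ is a Hilbert space martingale whose square function is at most $\omega\max_i|W_i|$.

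By Burkholder's inequality [3], the $L^p$ norm of this martingale is at most $C_p\omega\sqrt{\log N}$. Take $p$ large and apply a union bound over $n$. With probability at least $1-1/N$,

$$\|P_t^{-1}D_t^*W\|_{P_t}\le\Lambda\omega\qquad\text{for all }t\le\min(\zeta,T).\tag{19}$$

**Step 3: the stopping time is infinite.** Work on the events (11) and (19), and let $\tau\le t\le\min(\zeta,T)$. Since $\|S\|_{op}\le1$, (18) gives $\|P^{-1}\hat P-I\|_{HS}\le3\omega$. Also

$$\|P^{-1}D^*Sb\|_P\le\omega k^{-d/2}|Sb|\preceq\omega .$$

Inserting these bounds in (17), we obtain

$$\|\hat f_t-m_t+P_t^{-1}S_t^*r^0\|_{P_t}\preceq\Lambda\omega=\Lambda^4N^{-\gamma}.\tag{20}$$

In particular $\|\hat f_t-m_t\|_{P_t}\preceq1$. By (6), (8) and (11), $\|a_t\|_t\preceq\varepsilon_t$. The last identity in (16) then gives

$$[w(t)]_t\lesssim\theta_t\|a_t\|_t+\theta_tk_t^{-\alpha}\big(\mathcal M_t(r)+\mathcal M_t(Ea_t)\big)\preceq\theta_t\varepsilon_t .$$

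If $\zeta\le T$, both quantities at time $\zeta$ are therefore below half of their thresholds. They are right-continuous, so this contradicts the definition of $\zeta$.

Hence $\zeta=\infty$, and all the bounds above hold up to time $T$. Before $\tau$ we have $\hat\Pi_t=\Pi_t^0=\Pi$. The bounds on $\int\|a\|_\infty$ and $\|r^0\|_\infty$ follow from Lemma 16(ii) and (2).

At $t=T$, the factors hidden in $\preceq$ are smaller than $K^{d/2}$, because $K^{-2}\simeq\theta_T\lesssim N^{-\gamma}$. Using $\|b_T\|_T\lesssim\varepsilon_T$, the last two estimates become $\|a_T\|_T\lesssim\varepsilon_T$ and $[w(T)]_T\lesssim\theta_T\varepsilon_T$. These give the $L^2$ rates $K^{-\alpha}$ and $K^{-\alpha-2}$. ∎

*Proof of Proposition 9.* It suffices to treat each $t\in\{T_1,\dots,T_N\}$ with failure probability $O(N^{-2})$. Scales and operators without an index refer to this $t$. Write $h=f-f_0$ and $W^f=Y-u_f$. The log-likelihood ratio is $\mathcal L(f)=\frac12|W|_t^2-\frac12|W^f|_t^2$.

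Steps 1 and 2 are standard in Bayesian nonparametrics [7, Chapter 8]. Step 4 bounds the gradient of a log-density ratio, as in work on the Laplace approximation [11, 12].

**Step 1: the normalising constant.** Let $\Pi'=\mathcal N(\mu+\pi\varphi,P^{-1})$ and

$$\mathcal B=\{f:\|h\|_t\le C\varepsilon,\ |Sh|\le Ck^{d/2}\}.$$

By (7)–(10), $\Pi'(\mathcal B)\ge1/2$ for large $C$. The eigenvalues of $P$ lie in $[1,CN]$, and $\operatorname{tr}(I-P^{-1})=\|S\|_{HS}^2\lesssim k^d$. Hence

$$2KL(\Pi'\|\Pi)\le\|\pi\varphi\|_{\mathcal H}^2+\log\det P\lesssim k^d\log N .$$

The inequality $\Pi'(\mathcal B)\log(1/\Pi(\mathcal B))\le KL(\Pi'\|\Pi)+\log2$ gives $\Pi(\mathcal B)\ge e^{-Ck^d\log N}$.

On $\mathcal B$, Lemma 16(i) gives $|u_f-u|_t\lesssim k^{d/2}$. So the average of $\mathcal L$ over $\mathcal B$ is a normal variable with mean at least $-Ck^d$ and variance at most $Ck^d$. By Jensen's inequality, with probability at least $1-N^{-2}$,

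$$\int e^{\mathcal L}d\Pi\ge e^{-\Lambda k^d}.\tag{21}$$

**Step 2: properties inherited from the joint law.** Let $D_f$ be the derivative of $f\mapsto(u_f(Z_i))_{T_i\le t}$, minus $S$. Consider three properties of the pair $(f,Y)$.

- (a) $\|\pi(f-\mu)\|_{\mathcal H}+k^\alpha\|(1-\pi)(f-\mu)\|_t+|S(1-\pi)(f-\mu)|\le\Lambda k^{d/2}$.
- (b) For every $t'\le t$, the orthogonal projection of $(W^f_i)_{T_i\le t'}$ onto the range of $S_{t'}\pi$ has norm at most $\Lambda k^{d/2}$.
- (c) $\|P^{-1}D_f^*W^f\|_P\le\|D_f\|_{HS}+\Lambda k^{d/2}\|D_f\|_{op}$.

Suppose $f\sim\Pi$ and $Y\sim\mathbb P_f$. Then $W^f$ is standard normal and independent of $f$. The seminorms in (a) are $\lesssim\|\cdot\|_{\mathcal H}$ on $\mathcal H$, by (7) and (8). Their means are $\lesssim k^{d/2}$, by the computations giving (9) and (10). In (b) there are at most $N$ subspaces, each of dimension $\lesssim k^d$. By Gaussian concentration, the joint probability that any of the properties fails is at most $e^{-\Lambda^2k^d/C}$.

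That probability equals $\mathbb E_{f_0}\int e^{\mathcal L(f)}1_{\{\text{failure}\}}\,d\Pi(f)$. By Markov's inequality and (21), with probability $1-O(N^{-2})$,

$$\Pi_t\big(f:\text{(a), (b) and (c) hold}\big)\ge1-e^{-\Lambda}.\tag{22}$$

We may also assume that the true noise $W=W^{f_0}$ satisfies (b), and that $|W|_t\le2\sqrt N$.

**Step 3: localisation along growing windows.** Let $f$ satisfy (a) and (b). The left side of (a), with $\varphi$ in place of $f-\mu$, is $\lesssim k^{d/2}$. So (a) holds for $h$ as well, up to a factor $2$. We have

$$W-W^f=L\pi h+L(1-\pi)h+R_h .$$

Projecting as in (b) gives $|L\pi h|_{t'}\le C\Lambda k^{d/2}+|R_h|_{t'}$ for all $t'\le t$. By (6) and (8), the continuous function $x(t')=k_{t'}^\alpha\|h\|_{t'}$ satisfies

$$x(t')\lesssim\|\pi h\|_{P_{t'}}+k^\alpha\|(1-\pi)h\|_t\lesssim\Lambda k^{d/2}+|R_h|_{t'}.\tag{23}$$

The last term vanishes at $t'=\tau$.

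Suppose that $x(t')\le\Lambda^2k^{d/2}$ at some $t'\in[\tau,t]$. By Lemma 12, $t'\|h\|_\infty\le t'k_{t'}^{-\alpha}x(t')\le1$. Lemmas 16(i) and 12 then give

$$|R_h|_{t'}\preceq\beta_{t'}k_{t'}^{-s}x(t')^2\lesssim\Lambda^4N^{-\gamma}k^{d/2}.$$

So (23) improves the supposed bound to $x(t')\lesssim\Lambda k^{d/2}$. By continuity this holds on all of $[\tau,t]$. Therefore

$$\|h\|_t\lesssim\Lambda\varepsilon.\tag{24}$$

**Step 4: comparison of the densities.** We have $d\Pi_t\propto e^Fd\Pi_t^0$, where $F=\frac12|W^f+R_h|_t^2-\frac12|W^f|_t^2$. The derivative of $F$ in the direction $\eta$ is

$$\langle W^f,D_f\eta\rangle-\langle R_h,S\eta\rangle .$$

Gradients below are taken in $(\mathcal H,\|\cdot\|_P)$.

Let $\|h\|_t\le2\Lambda^2\varepsilon$. Then $t\|h\|_\infty\le1$, and Lemma 16(i) gives $\mathcal M_t(R_h)\preceq\Lambda^4N^{-\gamma}$. The operator $D_f$ has the form in Lemma 16(ii), with $a=h$ and $w=Lh+R_h$. By (6), that lemma applies with $M=C\Lambda^2$. Thus on this ball we always have $\|\nabla F\|\le N$, and

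$$\|\nabla F\|\preceq\Lambda^4N^{-\gamma}\quad\text{whenever (c) holds}.$$

Put

$$\chi=\min\Big\{1,\Big(2-\frac{\|h\|_t}{\Lambda^2\varepsilon}\Big)_+\Big\},\qquad U=\chi\Big(\frac{d\Pi_t}{d\Pi_t^0}\Big)^{1/2}.$$

Then $\|\nabla\chi\|\le1$, and $U$ is bounded and Lipschitz. By (24), we have $\chi=1$ and $\nabla\chi=0$ on the set in (22). The Gaussian Poincaré inequality [2, Section 5.5] gives

$$\operatorname{Var}_{\Pi^0_t}U\le\int\|\nabla U\|^2d\Pi_t^0=\int\big\|\nabla\chi+\tfrac12\chi\nabla F\big\|^2d\Pi_t\preceq\Lambda^8N^{-2\gamma}+N^2e^{-\Lambda}.$$

Also $\int U^2d\Pi_t^0\ge1-e^{-\Lambda}$. The Hellinger affinity of the two measures is at least $\int U\,d\Pi_t^0$. Hence

$$\|\Pi_t-\Pi_t^0\|_{TV}^2\le1-\Big(\int U\,d\Pi_t^0\Big)^2\preceq\Lambda^8N^{-2\gamma}.$$

Since $\Lambda^{10}=N^\gamma$ and $c\le\gamma/2$, this proves the proposition. ∎

*Proof of Proposition 10.* We may assume $\tau>0$. On $[0,\tau]$ we have $\hat f=\mu$, and

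$$(\hat u-u)(t)=V_\mu(\varphi u)(t)=t(\varphi u_0+o(1))\quad\text{in }L^2 .$$

By strong continuity of the semigroup, the deterministic function $\tau^{-2}r^0(\tau)$ tends to $-\frac12\varphi^2u_0$ in $L^2$.

For $t\ge\tau$ put $\tilde r(t)=e^{-(t-\tau)A_0}r^0(\tau)$, and let $Q_\tau=\mathcal O\times(\tau,T)$. Duhamel's formula and Proposition 8 give $\|r^0-\tilde r\|_\infty\lesssim\tau^2N^{-c}$ on $Q_\tau$. The deterministic function $\tau^{-2}\tilde r+\frac12y$ tends to zero in $L^2(Q_\tau)$. By Markov's inequality over the design,

$$|r^0+\tfrac12\tau^2y|_T=o_{\mathbb P}(\lambda_N).$$

In view of (3), it remains to show that

$$N^{-1/2}\|P_T^{-1}S_T^*y\|_{P_T}=\sup_{h}\frac{\sum_iy(Z_i)Lh(Z_i)}{\sqrt N\|h\|_{P_T}}\to2\kappa\quad\text{in probability}.$$

By Lemma 14 we may replace $\|h\|_{P_T}$ by the deterministic norm $(\mathbb E\|h\|_{P_T}^2)^{1/2}$. The function $y$ is bounded. So, as in (9), the centred numerator has second moment $\lesssim K^d=o(N)$ in the dual norm, and we may replace the numerator by its mean. This leaves

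$$\sup_h\frac{|Q_\tau|^{-1}\langle y,Lh\rangle_{L^2(Q_\tau)}}{\big(|Q_\tau|^{-1}\|Lh\|_{L^2(Q_\tau)}^2+N^{-1}\|h\|_{\mathcal H}^2\big)^{1/2}} .$$

Lemma 11 gives $\sup_t\|Lh(t)\|_2\lesssim\|Lh\|_{L^2(Q)}$, so replacing $Q_\tau$ by $Q$ changes this expression by $o(1)$. The resulting supremum increases to $2\kappa$ as $N\to\infty$. ∎
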